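\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Critical Damping of Higher-Order Langevin Dynamics\\ by Polynomial Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models based on higher-order Langevin dynamics pass noise to the data through a chain of auxiliary variables. Such a chain is critically damped when its drift matrix has only one eigenvalue. The main theorem of Sterling, Gueli, El-Laham and Bugallo gives parameters that achieve this in every order. Earlier proofs rest on binomial identities, on Hankel determinants, or on formulas for Jacobi polynomials. This note gives a half-page proof that needs none of these. After rescaling, the entries of any eigenvector are interpolated by an even polynomial. The eigenvalue equation becomes a polynomial identity, and its leading coefficient is enough to determine the eigenvalue.
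\end{abstract}

\section{Introduction}

A diffusion model generates samples by reversing a stochastic process that turns data into noise \cite{song}. Dockhorn, Vahdat and Kreis \cite{cld} attached a velocity to the data and damped the resulting oscillator critically. Shi and Liu \cite{hold} lengthened the chain to obtain higher-order Langevin dynamics (HOLD), and Sterling and Bugallo \cite{told} found the critically damped chain of order three.

Sterling, Gueli, El-Laham and Bugallo \cite{source} treated every order $n$ in their method HOLD++. Its foundation is their Theorem~3: if the friction is $n$ and the squared couplings, counted from the damped end, are
\[
\frac{n^2-i^2}{4i^2-1},\qquad i=1,\dots,n-1,
\]
then $-1$ is the only eigenvalue of the drift matrix. Their proof expands the leading principal minors, proposes a two-index formula for the coefficients, and verifies it by manipulating binomial coefficients. It takes five lemmas and four appendices. This note contributes the following:
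\begin{itemize}
\item The full theorem is proven by one interpolation and one comparison of leading coefficients. No minor is evaluated, and no induction, binomial identity or special function is used.
\item The proof explains the parameters. The factors $n-i$ and $n+i$ are exchanged by a reflection, and the friction is the boundary term of that reflection.
\item The same idea is shown to cover the overdamped baselines of \cite{source}.
\end{itemize}
Section~\ref{sec:related} compares earlier proofs, and Section~\ref{sec:simple} illustrates the idea in order two. Section~\ref{sec:methods} fixes notation, and Section~\ref{sec:optimality} recalls why critical damping is wanted. The whole proof is in Section~\ref{sec:cd}, which needs only the definition (\ref{eq:F}). Section~\ref{sec:conclusion} concludes.

\section{Related Works}
\label{sec:related}

After its coordinates are reversed and rescaled, the drift matrix is a Schwarz matrix. Wall's work \cite{wall} implies that exactly one Schwarz matrix has characteristic polynomial $(z+1)^n$. The closest earlier work is that of Dyachenko, da Fonseca and Tyaglov \cite[Corollary~2.7]{dft}, who found its entries a year before \cite{source} by evaluating Hankel determinants of binomial coefficients. Up to signs, the rational matrix $\bm A$ of Section~\ref{sec:cd} is displayed at the end of their Section~2, where its spectrum is deduced from that evaluation.

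The shortest earlier routes known to us go through classical formulas. In \cite[Section~3.1]{dft} the principal minors are identified with the Jacobi polynomials $P_k^{(-n,n)}$, whose hypergeometric series reduces to an $n$th power at $k=n$. That route imports the fact that the series satisfies the Jacobi three-term recurrence, which is a two-index coefficient identity of the kind verified in \cite{source}. One may instead quote the continued fraction
\[
\frac{(z+1)^n-(z-1)^n}{(z+1)^n+(z-1)^n}
=\cfrac{n}{z+\cfrac{n^2-1}{3z+\cfrac{n^2-4}{5z+\cdots}}},
\]
which goes back to Euler and Lagrange, but this is the theorem in another form. In both cases the quoted formula contains the difficulty. The proof below has no corresponding step, because it never needs a formula for the minors or for the eigenvector.

More broadly, finding the spectrum of a tridiagonal matrix by letting it act on polynomials is a classical idea. It is used for Sylvester--Kac matrices \cite{dt}, and it underlies the difference equations of the dual Hahn and Racah polynomials \cite{kls}. The associated determinants were evaluated by Askey \cite{askey} and Holtz \cite{holtz}. Du and da Fonseca \cite{du} construct Sylvester--Kac-like matrices with one eigenvalue from Pascal's triangle. Equation (\ref{eq:poly}) below is a degenerate limit of the dual Hahn equation, although the proof does not use this. What this note adds is the direct interpolation argument for the critically damped matrix, which we have not seen elsewhere.

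\section{The Simple Case, $n=2$}
\label{sec:simple}

In order two the drift matrix is $\left[\begin{smallmatrix}0&1\\-1&-2\end{smallmatrix}\right]$. Write an eigenvector with eigenvalue $\lambda$ as $(-u_2,u_1)^T$. Then
\[
\lambda u_1=u_2-2u_1,\qquad 3\lambda u_2=-3u_1 .
\]
Choose $f(x)=a+bx^2$ with $f(\tfrac12)=u_1$ and $f(\tfrac32)=u_2$. The two equations say that
\[
2\lambda x f(x)=(\tfrac32-x)f(x+1)-(\tfrac32+x)f(x-1)
\]
at $x=\tfrac12$ and $x=\tfrac32$. Both sides are odd, so they agree at four points. They have degree at most three, so they are the same polynomial. Their leading coefficients give $2\lambda=-2$. The same reasoning works in every order.

\section{Methods}
\label{sec:methods}

We follow the notation of \cite{source}. Let $n>1$, and let $\bm E_{i,j}$ be the $n\times n$ matrix units. Real couplings $\gamma_1,\dots,\gamma_{n-1}$ and a friction $\xi>0$ define the drift matrix
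\begin{equation}
\bm F=\sum_{i=1}^{n-1}\gamma_i(\bm E_{i,i+1}-\bm E_{i+1,i})-\xi\bm E_{n,n}.
\label{eq:F}
\end{equation}
Each data coordinate, together with its $n-1$ auxiliary variables, follows
\[
d\bm x_t=\bm F\bm x_t\,dt+\sqrt{2\xi L^{-1}}\,\bm E_{n,n}\,d\bm w_t,\qquad L>0.
\]
For $h$-dimensional data the drift is $\bm F\otimes\bm I_h$, which has the same eigenvalues as $\bm F$.

\begin{definition}
The dynamics are critically damped if $\bm F$ has exactly one distinct complex eigenvalue.
\end{definition}

In \cite{source} this is called having a single geometric eigenvalue. That phrase could also be read as requiring a one-dimensional eigenspace for $\bm F$, so Theorem~\ref{thm:cd} includes both properties.

\section{Optimality of Critical Damping}
\label{sec:optimality}

The exponential rate at which $\exp(\bm Ft)$ decays is set by the largest real part of an eigenvalue. The next statement and its trace argument are from \cite[Theorem~2]{source}.

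\begin{theorem}
For fixed $\xi>0$, the minimum of $\max\operatorname{Re}\operatorname{eig}(\bm F)$ over $\gamma_1,\dots,\gamma_{n-1}$ is $-\xi/n$, and critical damping attains it.
\end{theorem}

\begin{proof}
The real parts of the $n$ eigenvalues sum to $\operatorname{tr}\bm F=-\xi$, so the largest is at least $-\xi/n$. Equality holds if the eigenvalues coincide. Theorem~\ref{thm:cd} with $\lambda_*=-\xi/n$ supplies couplings for which they do.
\end{proof}

\section{Critical Damping}
\label{sec:cd}

The main result is \cite[Theorem~3]{source}. As in that paper, the prescribed eigenvalue $\lambda_*$ is negative.

\begin{theorem}
\label{thm:cd}
Let $n>1$ and $\lambda_*<0$, and define $\bm F$ by (\ref{eq:F}) with
\[
\xi=n|\lambda_*|,\qquad
\gamma_{n-i}=|\lambda_*|\sqrt{\frac{n^2-i^2}{4i^2-1}}\quad(1\le i\le n-1).
\]
Then $\lambda_*$ is the only eigenvalue of $\bm F$, that is, $\det(z\bm I-\bm F)=(z-\lambda_*)^n$, and its eigenspace is one-dimensional. The normalization $\gamma_1=1$ corresponds to $\lambda_*=-\sqrt{2n-3}$.
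\end{theorem}

The last claim is the case $i=n-1$ of the formula, which reads $\gamma_1=|\lambda_*|/\sqrt{2n-3}$. Every eigenspace of $\bm F$ is one-dimensional: since $\gamma_i\ne0$, row $i$ of $\bm F\bm v=\lambda\bm v$ determines $v_{i+1}$ from the earlier entries. It remains to find the eigenvalues. Dividing $\bm F$ by $|\lambda_*|$, we may assume $\lambda_*=-1$.

\subsection{From Matrices to Recurrences}

The characteristic polynomial of a tridiagonal matrix depends only on its diagonal and on the products of opposite off-diagonal entries, since these entries occur in pairs in the expansion of the determinant. With its coordinates listed in reverse order, $\bm F$ has diagonal $(-n,0,\dots,0)$, and its $i$th product is
\[
-\gamma_{n-i}^2=-\frac{n-i}{2i-1}\cdot\frac{n+i}{2i+1}.
\]
So $\bm F$ has the same eigenvalues as the matrix $\bm A$ whose nonzero entries are
\[
A_{1,1}=-n,\qquad A_{i,i+1}=\frac{n-i}{2i-1},\qquad A_{i+1,i}=-\frac{n+i}{2i+1}\qquad(1\le i\le n-1).
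\]
Let $\bm A\bm u=\lambda\bm u$ with $\lambda\in\mathbb C$ and $\bm u\in\mathbb C^n\setminus\{\bm 0\}$. Row by row, this says
\begin{equation}
(2i-1)\lambda u_i=(n-i)u_{i+1}-(n+i-1)u_{i-1}\qquad(1\le i\le n),
\label{eq:rec}
\end{equation}
where $u_0:=u_1$ accounts for the entry $A_{1,1}$. The value of $u_{n+1}$ is irrelevant, as its coefficient is zero.

\subsection{From Recurrences to Leading Coefficients}

The $n$ numbers $(i-\frac12)^2$, $1\le i\le n$, are distinct. Interpolation in the variable $x^2$ therefore gives an even polynomial $f\ne0$, of degree at most $2n-2$, with $f(i-\frac12)=u_i$ for $1\le i\le n$. Since $f$ is even, also $f(-\frac12)=u_1=u_0$. With $m=n-\frac12$, equation (\ref{eq:rec}) says that
\begin{equation}
2\lambda x f(x)=(m-x)f(x+1)-(m+x)f(x-1)
\label{eq:poly}
\end{equation}
at $x=\frac12,\frac32,\dots,n-\frac12$.

Both sides of (\ref{eq:poly}) change sign under $x\mapsto-x$, so they agree at $2n$ points. Both have degree at most $2n-1$, so they are the same polynomial. If $cx^d$ is the leading term of $f$, the coefficients of $x^{d+1}$ give
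\[
2\lambda c=-c-c.
\]
Hence $\lambda=-1$, which proves Theorem~\ref{thm:cd}. \qed

\section{Conclusion}
\label{sec:conclusion}

The HOLD++ parameters make the drift matrix act as a difference operator on even polynomials. This operator negates every leading term, so its only eigenvalue is $-1$. The appendices record two complements, neither of which is used above. Appendix~\ref{app:unique} shows that the parameters are forced, up to the signs of the couplings. Appendix~\ref{app:spaced} applies the method to overdamped chains.

\appendix

\section{Statement and Proof of Lemma~\ref{lem:unique}}
\label{app:unique}

The converse of Theorem~\ref{thm:cd} is known \cite{wall,dft}. The argument below is the usual Routh algorithm.

\begin{lemma}
\label{lem:unique}
If a matrix of the form (\ref{eq:F}) has the single eigenvalue $\lambda_*<0$, then $\xi$ and all $\gamma_j^2$ are as in Theorem~\ref{thm:cd}.
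\end{lemma}

\begin{proof}
Let $p_j$ be the monic characteristic polynomial of the leading $j\times j$ block of $\bm F+\xi\bm E_{n,n}$, so that $p_0=1$ and $p_1=z$. Expansion along the last row gives
\[
p_{j+1}=zp_j+\gamma_j^2p_{j-1},\qquad \det(z\bm I-\bm F)=p_n+\xi p_{n-1}.
\]
Each $p_j$ has the parity of $j$. The even and odd parts of $(z-\lambda_*)^n$ therefore determine $p_n$, $\xi$ and $p_{n-1}$. For $j=n-1,\dots,1$ in turn, the polynomial $p_{j+1}-zp_j$ determines $\gamma_j^2$ and, if it is nonzero, also $p_{j-1}$. At each step these data must agree with those of the matrix in Theorem~\ref{thm:cd}, whose couplings are all nonzero.
\end{proof}

\section{Statement and Proof of Lemma~\ref{lem:spaced}}
\label{app:spaced}

Replacing $m-x$ in (\ref{eq:poly}) by a quadratic spreads the eigenvalues into an arithmetic progression. For $\delta\ne0$, the following is a shifted and rescaled case of the Hahn determinant in \cite{askey,holtz}.

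\begin{lemma}
\label{lem:spaced}
Let $\rho>0$ and $0\le(n-1)\delta\le\rho$. If
\[
\xi=n\rho,\qquad \gamma_{n-i}^2=(\rho^2-\delta^2i^2)\,\frac{n^2-i^2}{4i^2-1}\quad(1\le i\le n-1),
\]
then the eigenvalues of $\bm F$, with multiplicity, are $\lambda_j=-\rho+(n-1-2j)\delta$ for $0\le j\le n-1$.
\end{lemma}

\begin{proof}
Keep $m=n-\frac12$, and set
\[
a(x)=(m-x)\bigl(\rho+\delta(x+\tfrac12)\bigr)=-\delta x^2+\bigl((n-1)\delta-\rho\bigr)x+a(0).
\]
For even polynomials $f$ of degree at most $2n-2$, define
\[
(Tf)(x)=\frac{a(x)f(x+1)-a(-x)f(x-1)}{2x}.
\]
This is the odd part of $a(x)f(x+1)$ divided by $x$. Thus $Tx^{2j}$ is $\lambda_jx^{2j}$ plus lower even powers, and $T$ is triangular with eigenvalues $\lambda_j$.

Now use the values $f(i-\frac12)$, $1\le i\le n$, as coordinates. Since $a(m)=0$ and $a(-\frac12)=\xi$, the matrix of $T$ is tridiagonal with diagonal $(-\xi,0,\dots,0)$. Its $i$th off-diagonal product is
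\[
-\frac{a(i-\frac12)\,a(-i-\frac12)}{(2i-1)(2i+1)}=-\gamma_{n-i}^2.
\]
So $T$ and $\bm F$ have the same characteristic polynomial.
\end{proof}

The choice $\rho=(n+1)/2$, $\delta=\frac12$ gives the eigenvalues $-1,\dots,-n$. For $n=3$ it yields $(\gamma_1^2,\gamma_2^2,\xi)=(1,10,6)$, and for $n=4$ it yields $(\gamma_1^2,\gamma_2^2,\gamma_3^2,\xi)=(\frac45,\frac{21}5,30,10)$. These are the HOLD baseline parameters listed in \cite[Appendix~E]{source}.

\end{document}
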